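# A Coding Theorem for Joint Interference Mitigation and Data Recovery with a Black-Box Denoiser

Claude

*Autonomous unpublished manuscript*

**Abstract**—A receiver observes coded data in additive interference. Its only knowledge of the interference is a *denoiser*, a routine that estimates the interference from a copy corrupted by white Gaussian noise. Let $\bar e(s)$ be its mean squared error per dimension at noise variance $s$. We construct a code that depends on neither the interference nor the denoiser, and a receiver that alternates between the denoiser and a conventional decoder. At power $P$ they achieve every rate below $\frac12\int_{s_0}^P(s-\bar e(s))s^{-2}ds$, for any chosen $0<s_0<P$, in polynomial time apart from the denoiser calls. The denoiser may be any measurable map. The interference may be any sequence that is independent of a random seed shared by transmitter and receiver.

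With the Bayes denoiser and i.i.d. blocks, the scheme attains the Gaussian-input mutual information. In large dimension this is optimal among transmitters that do not know the orientation of the interference. When only a bound on $\bar e$ is known, we determine the worst-case capacity exactly. For $K_I$-sparse interference of any power in an $N_I$-column dictionary with the restricted isometry property, at SNR between $1$ and $e^{N_I}$, an efficient receiver loses only $O(K_I\log N_I)$ nats per block by not knowing the support.

**Index Terms**—Interference mitigation, denoising, channel capacity, compressive sensing

## I. INTRODUCTION

Interference usually has structure. It may be sparse in a dictionary, have low rank, or follow a learned generative model. A nearest-neighbor decoder with a Gaussian codebook gains nothing from such structure [2], while joint maximum likelihood decoding takes exponential time in general. Liu, Lau and Kong [1] proposed a modular receiver that alternates between a routine for the data and a routine for the interference. For sparse data and sparse interference, they showed that this *alternating optimization* (AO) reaches the joint maximum likelihood estimate (MLE). Unlike projection-based cancellation [3], it does not need the interference support. Their guarantee requires a restricted isometry property (RIP), a good initial point, and nonzero amplitudes above 15 times the norm of the whole noise vector.

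This raises a more basic question: how much of the channel's capacity can a receiver built from two separate routines attain? We show that, once the data are suitably coded, alternation attains the Gaussian-input mutual information for every interference structure. It needs no initial estimate and no condition on the SNR. We assume shared randomness and coding over several blocks of dimension $M$. The results are as follows.

1. Any denoiser yields a decoder whose rate is an explicit integral of its error (Theorem 1). The number of denoiser calls per block does not depend on $M$.
2. For i.i.d. interference blocks of finite power in unit Gaussian noise, the Bayes denoiser attains the Gaussian-input mutual information. For $1\le P\le M$, a transmitter that does not know the orientation of the interference can gain at most $O(\sqrt{P/M})$ more per dimension (Theorem 2).
3. Given only an upper bound on the denoising error, the scheme attains the exact worst-case capacity (Theorem 3).
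4. For the sparse interference of [1], under RIP, a polynomial-time receiver comes within $O(K_I\log N_I)$ nats per block of capacity, for every interference power and $1\le P\le e^{N_I}$ (Theorem 4).

Several earlier schemes approach mutual information efficiently. Multistage decoding [4], [5] uses symbol posteriors conditioned on decoded symbols, with rates matched to the channel. A denoiser does not supply these posteriors, and under a cryptographic assumption conditioning can be intractable even when denoising is easy [6]. Message passing with spatial coupling or matched codes [7]–[9] is analyzed for memoryless noise. Individual noise sequences are treated in [10], with exhaustive decoding. Receivers built on learned interference denoisers appear in [11], [12], and we know of no coding theorem for them. Two difficulties stand in the way.

- **Arbitrary denoising errors:** The error of a black box can be biased, non-Gaussian and dependent on the data. The data decoder cannot simply treat it as noise.
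- **An unknown error profile:** The transmitter does not know at which noise levels the denoiser works well. It therefore cannot match the rate of each iteration to the progress available there.

We resolve the first by Gaussian spreading, after which the denoiser affects the decoder through one scalar only. We resolve the second by letting every codeword meet every noise level, in randomly chosen blocks.

The construction borrows layering from rate splitting [13], a staircase schedule from [14], [15], and Gaussian conditioning from the analysis of message passing [16]. The rate integral comes from the I-MMSE relation [17]. The same type of integral bounds the likelihood of a diffusion model [18] and underlies diffusion-based compression [19]. Our contribution is to achieve it as a communication rate, efficiently and for every denoiser, and to prove the accompanying converses.

*Notations:* Vectors are real; in Theorems 1–3 a complex block may be treated as $2M$ real dimensions. Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. The vectors $\mathbf g,\mathbf g'$ are standard Gaussian, and $C$ denotes an absolute constant that may change between lines. For an index set $\mathcal T$, the vector $\mathbf p_{\mathcal T}$ equals $\mathbf p$ on $\mathcal T$ and zero elsewhere. Running times count real arithmetic operations, elementary functions and random draws.

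## II. SYSTEM MODEL

The receiver observes $B$ blocks
$$\mathbf y_b=\mathbf x_b+\mathbf z_b\in\mathbb R^M,\qquad b=1,\dots,B, \tag{1}$$
where $\mathbf z_b$ is interference plus noise. In [1], $\mathbf z_b=\Phi_I\mathbf x_{I,b}+\mathbf n_b$ with $\mathbf x_{I,b}$ sparse.

The transmitter and receiver share a random seed, which is independent of the $\mathbf z_b$. The $\mathbf z_b$ are independent, with arbitrary laws that may vary with $b$ and may be point masses. Every individual sequence is therefore allowed, and dependent sequences can be handled by conditioning on them.

A code of rate $R$ and power $P$ has at least $e^{RMB}$ messages and satisfies $\sum_b\mathbb E\|\mathbf x_b\|^2\le MBP$. Its error probability is the maximum over messages, averaged over all other randomness. A rate is *achievable* if the error probability can be made arbitrarily small.

Theorem 1 does not need additivity. It holds when each block passes independently through an arbitrary channel, so we state the next definition in that generality.

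**Definition 1** (Denoising Rate). Fix $0<s_0<P$ and put $\Lambda=\log(P/s_0)$. For $s\in[s_0,P]$, let $\mathbf v\sim\mathcal N(0,(P-s)\mathbf I)$ and $\mathbf w\sim\mathcal N(0,s\mathbf I)$ be independent. Let $\mathbf y_b$ be the output of block $b$ on input $\mathbf v+\mathbf w$. A *canceller* is any measurable, possibly randomized, estimator $\psi(\mathbf y_b,\mathbf v,s)$ of $\mathbf w$. Define
$$e_b(s)=\frac1M\mathbb E\|\psi(\mathbf y_b,\mathbf v,s)-\mathbf w\|^2,\qquad \bar e(s)=\frac1B\sum_b e_b(s),$$
$$\mathcal R=\frac12\int_{s_0}^P\Big(1-\frac{\bar e(s)}s\Big)\frac{ds}s\in[-\infty,\Lambda/2]. \tag{2}$$

Here $\mathbf v$ represents the part of the signal already decoded. In model (1), a *denoiser* $D$ gives the canceller $\psi=\mathbf u-D(\mathbf u,s)$, where $\mathbf u=\mathbf y_b-\mathbf v=\mathbf z_b+\mathbf w$. Then
$$e_b(s)=\frac1M\mathbb E\|D(\mathbf z_b+\sqrt s\,\mathbf g,s)-\mathbf z_b\|^2,$$
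which is the ordinary denoising error and is defined for all $s>0$.

## III. CONVENTIONAL DECODING: A CORRELATION VIEW

We first build the data routine. It decodes a spread codeword from any vector that is sufficiently correlated with it.

**Lemma 1** (Gaussian Spreading). *Let $\Phi_S$ have i.i.d. $\mathcal N(0,1)$ entries, let $\mathbf c$ be a fixed unit vector, and put $\boldsymbol\xi=\Phi_S\mathbf c$. Suppose that $(\mathbf a,\boldsymbol\xi)$ is independent of $\Phi_S(\mathbf I-\mathbf c\mathbf c^T)$. Given $(\mathbf a,\boldsymbol\xi)$ with $\mathbf a\ne0$, the vector $\Phi_S^T\mathbf a/\|\mathbf a\|$ has the law of*
$$\mathbf r=\tau\mathbf c+(\mathbf I-\mathbf c\mathbf c^T)\mathbf g,\qquad \tau=\langle\mathbf a,\boldsymbol\xi\rangle/\|\mathbf a\|. \tag{3}$$

*Proof:* Write $\Phi_S=\boldsymbol\xi\mathbf c^T+\Phi_S(\mathbf I-\mathbf c\mathbf c^T)$. The rows of the second term are independent standard Gaussian vectors on $\mathbf c^\perp$. ■

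We use the following property of polar codes [20], which follows from the moderate-deviations theorem of [21]. There is an absolute constant $c_0$ such that the following holds for every binary-input symmetric memoryless channel, every $\eta'\in(0,1/2]$ and every power of two $n\ge(\eta')^{-c_0}$. Some linear code of length $n$ has rate at least capacity minus $\eta'$, error probability at most $\eta'$ for each codeword, and encoding and decoding time $O(n\log n)$. Its frozen set is part of the code description.

**Lemma 2** (Decoding with Unknown Correlation). *Let $0<\eta\le1/2$ and $k\ge\eta^{-10c_0}$. There is a code of at least $e^k$ unit vectors in dimension $n=O(k/\eta)$, with encoding and decoding time polynomial in $k$ and $1/\eta$, that has the following property. For every codeword $\mathbf c$ and every $\tau$ with $\sqrt{2k(1+\eta)}\le\tau\le k$, the decoder recovers $\mathbf c$ from (3) with probability at least $1-\eta$, without knowing $\tau$.*

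*Proof:* Put $\tau_0^2=2k(1+\eta/2)$ and $\eta'=\eta^2/256\ge\eta^{10}$. Choose a power of two $n$ with $\gamma=\tau_0^2/n\in(\eta/16,\eta/8]$. Then $n\ge k\ge(\eta')^{-c_0}$.

The binary-input Gaussian channel at SNR $\gamma$ has capacity
$$\gamma-\mathbb E\log\cosh(\gamma+\sqrt\gamma g)\ge\gamma(1-\gamma)/2,$$
because $\log\cosh t\le t^2/2$. Take the polar code for this channel, with entries $\pm n^{-1/2}$. The logarithm of its size is at least
$$\frac{\tau_0^2}2\Big(1-\gamma-\frac{2\eta'}\gamma\Big)\ge k(1+\eta/2)(1-\eta/4)\ge k .$$
On input $\tau_0\mathbf c+\mathbf g$, the polar decoder fails with probability at most $\eta'$.

Our decoder tries each integer $j\in(\tau_0,k+1]$. It sets $\alpha=\tau_0/j$ and runs the polar decoder on $\alpha\mathbf r+\sqrt{1-\alpha^2}\,\mathbf g'$. It returns the candidate that is most correlated with $\mathbf r$.

Consider $j=\lceil\tau\rceil$. The input to the polar decoder is standard Gaussian on $\mathbf c^\perp$. Its component along $\mathbf c$ is independent of the rest and has law $\mathcal N(\alpha\tau,1-\alpha^2)$. We have $1-\alpha^2\ge\eta/3$ and $|\alpha\tau-\tau_0|\le\alpha$. Hence the density of this law relative to $\mathcal N(\tau_0,1)$ is at most
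$$(1-\alpha^2)^{-1/2}\exp\Big(\frac{(\alpha\tau-\tau_0)^2}{2\alpha^2}\Big)\le\sqrt{3e/\eta}.$$
So $\mathbf c$ is missing from the candidates with probability at most $\eta'\sqrt{3e/\eta}$.

Let $p(t)$ be the probability that another codeword is at least as correlated with $t\mathbf c+(\mathbf I-\mathbf c\mathbf c^T)\mathbf g$ as $\mathbf c$ is. The function $p$ is nonincreasing. Moreover, $\mathbb E\,p(\tau_0+g)$ is the maximum likelihood error probability, which is the same for all codewords by linearity and is at most $\eta'$. Thus $p(\tau)\le p(\tau_0)\le2\eta'$. The two failure probabilities sum to less than $\eta$. ■

## IV. JOINT INTERFERENCE MITIGATION AND DATA RECOVERY

### A. Layered Code Construction

Fix $R>0$ and $0<\epsilon<1$ with $R+\epsilon\le\Lambda/2$. Set
$$\kappa=\frac{\epsilon}{4(1+\Lambda)},\quad L=\Big\lceil\frac\Lambda\kappa\Big\rceil,\quad T=\Big\lceil\frac L\kappa\Big\rceil,\quad \eta=\frac\kappa T,\quad \beta=1-e^{-\Lambda/L},$$
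$$J=\Big\lceil\frac{193L}{\kappa^2\eta}+\frac{2}{\epsilon\,\eta^{10c_0}}\Big\rceil,\qquad B=JT,\qquad k=MJ\Big(R+\frac\epsilon2\Big).$$
Then $\beta\le\kappa$, and Lemma 2 applies to $(k,\eta)$.

**Layers.** The seed supplies independent uniform offsets $\theta_b\in[0,1]$. Define the noise levels
$$s_{b,l}=Pe^{-(l-1+\theta_b)\Lambda/L},\qquad 1\le l\le L+1,$$
so that $s_{b,l}-s_{b,l+1}=\beta s_{b,l}$. Block $b$ carries
$$\mathbf x_b=\sqrt{P-s_{b,1}}\,\boldsymbol\xi_{b,0}+\sum_{l=1}^L\sqrt{\beta s_{b,l}}\,\boldsymbol\xi_{b,l}+\sqrt{s_{b,L+1}}\,\boldsymbol\xi_{b,L+1}. \tag{4}$$
Let $\mathbf v_{b,l}$ be the sum of the terms in (4) with index less than $l$, and put $\mathbf w_{b,l}=\mathbf x_b-\mathbf v_{b,l}$.

**Groups.** A uniformly random permutation from the seed divides the blocks into $T$ batches of size $J$. For $L\le i\le T$, let
$$\mathcal G_i=\{(b,l):1\le l\le L,\ b\text{ is in batch }i-l+1\}.$$
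The $LJ$ layers in a group belong to distinct blocks.

**Encoding.** The message selects one codeword $\mathbf c^{(i)}$ of Lemma 2 for each group. The seed supplies independent $MLJ\times n$ standard Gaussian matrices $\Phi_S^{(i)}$. The layers of $\mathcal G_i$, stacked, are $\boldsymbol\xi^{(i)}=\Phi_S^{(i)}\mathbf c^{(i)}$. Every layer that belongs to no group is an independent standard Gaussian vector from the seed.

For each message, all the $\boldsymbol\xi_{b,l}$ are independent standard Gaussian vectors, independent of the offsets and the permutation. In particular $\mathbf x_b\sim\mathcal N(0,P\mathbf I)$. The rate is at least
$$\frac{(T-L+1)k}{MJT}\ge(1-\kappa)\Big(R+\frac\epsilon2\Big)\ge R.$$

### B. Alternating Algorithm

*Algorithm AO-D* (alternating denoising and decoding):

**Initialization:** Read from the seed the layers that belong to no group. Set $i=L$.

**Step 1:** For each $(b,l)\in\mathcal G_i$, form $\mathbf v_{b,l}$ from the known and decoded layers. Project $\psi(\mathbf y_b,\mathbf v_{b,l},s_{b,l})$ onto the ball of radius $\sqrt{12Ms_{b,l}/\kappa}$ about the origin, and call the result $\hat{\mathbf w}_{b,l}$. Stack the vectors $\mathbf a_{b,l}=\sqrt{\beta/s_{b,l}}\,\hat{\mathbf w}_{b,l}$ into $\mathbf a^{(i)}$.

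**Step 2:** If $\mathbf a^{(i)}=0$, declare an error. Otherwise apply the decoder of Lemma 2 to $(\Phi_S^{(i)})^T\mathbf a^{(i)}/\|\mathbf a^{(i)}\|$ to obtain $\hat{\mathbf c}^{(i)}$. Take $\Phi_S^{(i)}\hat{\mathbf c}^{(i)}$ as the layers of $\mathcal G_i$.

**Step 3:** If $i=T$, output the decoded message. Otherwise increase $i$ by one and go to Step 1.

Step 1 is well defined because every layer in $\mathbf v_{b,l}$ belongs to an earlier group or to none.

**Theorem 1** (Achievable Rate of Algorithm AO-D). *The code above depends only on $M,P,s_0,R,\epsilon$. For every $M\ge1$, every sequence of block channels and every canceller with $\mathcal R\ge R+\epsilon$, Algorithm AO-D has error probability at most $\epsilon$.*

*It calls the canceller at most $\lceil4\Lambda(1+\Lambda)/\epsilon\rceil$ times per block. The number of blocks is polynomial in $\Lambda$ and $1/\epsilon$ and does not depend on $M$. All other work is polynomial in $M$, $\Lambda$ and $1/\epsilon$.*

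*Proof:* Fix the message. Define every $\mathbf a_{b,l}$ using the true $\mathbf v_{b,l}$. The algorithm uses these same vectors until its first error, so it suffices to add the failure probabilities of the groups under this definition. Put
$$\ell_{b,l}=\langle\mathbf a_{b,l},\boldsymbol\xi_{b,l}\rangle-\tfrac12\|\mathbf a_{b,l}\|^2,\qquad S_i=\sum_{(b,l)\in\mathcal G_i}\ell_{b,l}.$$

*Mean.* Condition on $s_{b,l}=s$ and drop the subscripts on the vectors. The pair $(\mathbf v,\mathbf w)$ has the law in Definition 1. If $\mathbf w$ lies in the ball of Step 1, the projection does not increase the error. Otherwise $\|\hat{\mathbf w}-\mathbf w\|\le2\|\mathbf w\|$. Since $\mathbb E\|\mathbf w\|^4\le3M^2s^2$,
$$\mathbb E\|\hat{\mathbf w}-\mathbf w\|^2\le Me_b(s)+\frac{4\,\mathbb E\|\mathbf w\|^4}{12Ms/\kappa}\le M(e_b(s)+\kappa s).$$
Given $(\mathbf v,\mathbf w)$, the layer $\boldsymbol\xi$ is independent of $\hat{\mathbf w}$ and has mean $\sqrt{\beta/s}\,\mathbf w$. Therefore
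$$\mathbb E[\ell_{b,l}\mid s]=\frac\beta{2s}\mathbb E\big[\|\mathbf w\|^2-\|\hat{\mathbf w}-\mathbf w\|^2\big]\ge\frac{M\beta}2\Big(1-\frac{e_b(s)}s-\kappa\Big).$$

The variables $\log s_{b,l}$, $1\le l\le L$, are uniform on intervals of length $\Lambda/L$ that partition $[\log s_0,\log P]$. A group has $J$ positions for each $l$, and each position holds a uniformly random block. Using $\beta L/\Lambda\ge1-\kappa/2$ and $R+\epsilon\le\Lambda/2$, we obtain
$$\mathbb E S_i\ge MJ\,\frac{\beta L}\Lambda\Big(\mathcal R-\frac{\kappa\Lambda}2\Big)\ge MJ(R+\epsilon-\kappa\Lambda). \tag{5}$$

*Variance.* We have $\|\mathbf a_{b,l}\|^2\le12M\beta/\kappa\le12M$, so $\mathbb E\ell_{b,l}^2\le24M^2+72M^2=96M^2$. The tuples $(\ell_{b,1},\dots,\ell_{b,L})$ are independent across $b$ and independent of the permutation. The covariance of two terms of $S_i$ thus equals the covariance of their conditional means given the permutation. For sampling without replacement, this is at most $96M^2/(B-1)$ in absolute value. Since $LJ\le B$, we get $\operatorname{Var}S_i\le192LJM^2$.

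By (5) and Chebyshev's inequality, except with probability $192L/(\kappa^2J)$,
$$S_i\ge MJ\big(R+\epsilon-\kappa(1+\Lambda)\big)=MJ(R+3\epsilon/4)\ge k(1+\eta). \tag{6}$$
By Markov's inequality, $\|\boldsymbol\xi^{(i)}\|\le k$ except with probability $MLJ/k^2\le L/(\kappa^2J)$. By the choice of $J$, these two exceptions have total probability at most $\eta$.

*Decoding.* Outside the exceptions, $\mathbf a^{(i)}\ne0$. Let $\tau=\langle\mathbf a^{(i)},\boldsymbol\xi^{(i)}\rangle/\|\mathbf a^{(i)}\|$. Then $0<\tau\le k$, and
$$S_i=\tau\|\mathbf a^{(i)}\|-\tfrac12\|\mathbf a^{(i)}\|^2\le\tau^2/2.$$
So (6) gives $\tau^2\ge2k(1+\eta)$.

The vector $\mathbf a^{(i)}$ depends on the spreading matrices only through the layers. Hence $(\mathbf a^{(i)},\boldsymbol\xi^{(i)})$ is independent of $\Phi_S^{(i)}(\mathbf I-\mathbf c^{(i)}\mathbf c^{(i)T})$. By Lemmas 1 and 2, Step 2 then fails with conditional probability at most $\eta$. The total error probability is at most $2T\eta=2\kappa\le\epsilon$. The complexity claims follow from the choice of parameters. ■

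*Remark 1.* One code serves all denoisers with $\mathcal R\ge R+\epsilon$, whatever the shape of their error curves. The receiver may therefore change its interference model without informing the transmitter. The theorem also gives a training objective: minimizing the denoising loss with weight $s^{-2}$ maximizes the guaranteed rate.

## V. PERFORMANCE LIMITS

### A. The Bayes Denoiser

Let the $\mathbf z_b$ be i.i.d. copies of $\mathbf z=\mathbf z_I+\mathbf n$. Here $\mathbf n\sim\mathcal N(0,\mathbf I)$, and $\mathbf z_I$ is independent of $\mathbf n$ with any law of finite second moment. The Gaussian-input mutual information is
$$I_G(s)=I(\sqrt s\,\mathbf g;\sqrt s\,\mathbf g+\mathbf z).$$

**Theorem 2** (Optimality for Every Interference Law).

1. *The denoiser $D(\mathbf u,s)=\mathbb E[\mathbf z\mid\mathbf z+\sqrt s\,\mathbf g=\mathbf u]$ has $\mathcal R\ge I_G(P)/M-s_0/2$. Hence AO-D achieves every rate below $I_G(P)/M$. The same code works when $\mathbf z$ is replaced by $\mathbf U\mathbf z$, for any orthogonal $\mathbf U$ known to the receiver.*
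2. *Let $1\le P\le M$. Suppose that one encoder of rate $R$ and power $P$ admits, for each orthogonal $\mathbf U$, some decoder with error probability at most $\epsilon$ under i.i.d. copies of $\mathbf U\mathbf z$. Then*
$$(1-\epsilon)R\le I_G(P)/M+C\sqrt{P/M}.$$

*Proof:* 1) Let $\mathbf x=\mathbf v+\mathbf w$ as in Definition 1. The canceller equals $\mathbb E[\mathbf w\mid\mathbf y,\mathbf v]$, so $M\bar e(s)$ is the minimum mean squared error (mmse) of $\mathbf x$ given $(\mathbf y,\mathbf v)$. Up to scaling, $\mathbf v$ is $\sqrt\gamma\,\mathbf x+\mathbf g$, where $\gamma=1/s-1/P$ and $\mathbf g$ is independent of $(\mathbf x,\mathbf y)$.

The I-MMSE relation [17] states that $\frac d{d\gamma}I(\mathbf x;\sqrt\gamma\,\mathbf x+\mathbf g)=\frac12\operatorname{mmse}(\gamma)$ for every input of finite second moment. Apply it conditionally on $\mathbf y$. With $\mathbf v$ taken at $s=s_0$, it gives
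$$I(\mathbf x;\mathbf v\mid\mathbf y)=\frac M2\int_{s_0}^P\frac{\bar e(s)}{s^2}ds.$$
Also $I(\mathbf x;\mathbf v)=M\Lambda/2$, and $\mathbf v-\mathbf x-\mathbf y$ is a Markov chain. Thus
$$M\mathcal R=I(\mathbf x;\mathbf v)-I(\mathbf x;\mathbf v\mid\mathbf y)=I(\mathbf v;\mathbf y). \tag{7}$$
Finally, $I_G(P)-I(\mathbf v;\mathbf y)=I_G(s_0)\le Ms_0/2$. Rotating $\mathbf z$ does not change $I_G$.

2) By Fano's inequality, for each $\mathbf U$,
$$(1-\epsilon)RMB\le\log2+\sum_bI(\mathbf U^T\mathbf x_b;\mathbf U^T\mathbf x_b+\mathbf z).$$
Average over Haar $\mathbf U$ and uniform $b$. Mutual information is concave in the input law, so
$$(1-\epsilon)RM\le\log2+h(\tilde{\mathbf x}+\mathbf z)-h(\mathbf z).$$
Here $\tilde{\mathbf x}=\rho\sqrt M\,\mathbf g/\|\mathbf g\|$ is isotropic, $\rho\ge0$ is independent of $\mathbf g$, and $\mathbb E\rho^2\le P$.

Round $\rho^2$ up to a multiple $\bar\rho^2$ of $P/M$, and put $\boldsymbol\Delta=\tilde{\mathbf x}-\bar\rho\,\mathbf g$. We have $(\bar\rho-\rho)^2\le P/M$, $\mathbb E\bar\rho^2\le2P$ and $\mathbb E(\|\mathbf g\|-\sqrt M)^2\le2$. Hence $\mathbb E\|\boldsymbol\Delta\|^2\le10P$.

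We remove $\boldsymbol\Delta$ by an entropy-continuity estimate in the spirit of [22]. Split $\mathbf n=\mathbf n_1+\mathbf n_2$ into independent parts of variances $\theta=\frac12\sqrt{P/M}$ and $1-\theta$. Put $\mathbf p=\bar\rho\,\mathbf g+\mathbf z_I$ and $\mathbf q=\boldsymbol\Delta+\mathbf n_1$. Then
$$\begin{aligned}
h(\tilde{\mathbf x}+\mathbf z)&=h(\mathbf p+\mathbf n_2\mid\mathbf q)+I(\mathbf q;\mathbf p+\mathbf q+\mathbf n_2)\\
&\le h(\mathbf p+\mathbf n)+I(\mathbf q;\mathbf p)+I(\mathbf q;\mathbf q+\mathbf n_2\mid\mathbf p)\\
&\le h(\bar\rho\,\mathbf g+\mathbf z)+\frac{10P}{2\theta}+\frac{10P+M\theta}{2(1-\theta)}\\
&\le h(\bar\rho\,\mathbf g+\mathbf z)+21\sqrt{PM}.
\end{aligned}$$
The third line uses $I(\mathbf q;\mathbf p)\le I(\mathbf q;\boldsymbol\Delta)$ and the Gaussian capacity bound.

The increment $I_G(s+t)-I_G(s)=I(\mathbf g';\sqrt t\,\mathbf g'+\sqrt s\,\mathbf g+\mathbf z)$ is nonnegative, at most $Mt/2$, and nonincreasing in $s$ by data processing. So $I_G$ is concave. The integer $M\bar\rho^2/P$ has mean at most $M+1$, so its entropy is at most $1+\log(M+2)$. Consequently
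$$h(\bar\rho\,\mathbf g+\mathbf z)-h(\mathbf z)\le\mathbb E I_G(\bar\rho^2)+H(\bar\rho)\le I_G(P)+\frac P2+1+\log(M+2).$$
All the additional terms are $O(\sqrt{PM})$. ■

*Remark 2.* Even a transmitter that knows the full law of $\mathbf z$ gains at most half a bit per dimension over $I_G(P)/M$ [23]. Identity (7) does not use additivity. It also applies, with the Bayes canceller, to a fixed channel matrix, fading or a quantized front end. The Bayes rule may be expensive to compute, which is why Theorem 1 allows any substitute.

### B. A Denoiser with a Given Error Bound

Suppose we know only that $\bar e(s)\le m(s)$ for all $s>0$, where $m$ takes values in $(0,\infty]$. White Gaussian interference of power $\nu$ has minimum denoising error $s\nu/(s+\nu)$. Inverting this relation suggests the following definition.

**Definition 2** (Effective Noise Power). With $\inf\emptyset=\infty$, let
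$$\nu(s)=\inf\Big\{\frac{t\,m(t)}{t-m(t)}:t\ge s,\ m(t)<t\Big\},\qquad \mathcal C(m)=\frac12\int_0^P\frac{ds}{s+\nu(s)}.$$

**Lemma 3** (Transfer to Lower Noise Levels). *Suppose that a denoiser has $\bar e(t)\le t\nu/(t+\nu)$ for some $0<\nu<\infty$. Then, for every $0<s\le t$, one call to it yields a denoiser with $\bar e(s)\le s\nu/(s+\nu)$.*

*Proof:* Given $\mathbf u=\mathbf z_b+\mathbf w$, draw $\mathbf w'\sim\mathcal N(0,(t-s)\mathbf I)$ and put $\mathbf q=\mathbf u+\mathbf w'-D(\mathbf u+\mathbf w',t)$. Estimate $\mathbf w$ by
$$\psi=\frac s{s+\nu}\Big(\frac{t+\nu}t\,\mathbf q-\mathbf w'\Big).$$
The vector $\boldsymbol\zeta=\mathbf w-\frac st(\mathbf w+\mathbf w')$ is centered, has variance $s(t-s)/t$ per coordinate, and is independent of $(\mathbf q,\mathbf w+\mathbf w')$. Moreover,
$$(s+\nu)(\psi-\mathbf w)=\frac{s(t+\nu)}t(\mathbf q-\mathbf w-\mathbf w')-\nu\boldsymbol\zeta .$$
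Averaged over blocks and coordinates, the mean square of the right side is at most
$$\frac{s^2\nu(t+\nu)+\nu^2s(t-s)}t=s\nu(s+\nu).$$
The required denoiser is $\mathbf u-\psi$. ■

**Theorem 3** (Capacity under a Denoising Guarantee). *Assume a positive noise floor, $\nu(0+)>0$.*

1. *For every $M$, AO-D achieves every $R<\mathcal C(m)$, uniformly over all interference and all denoisers with $\bar e\le m$.*
2. *For every $R>\mathcal C(m)$ and all large $M$, there is an i.i.d. block interference law that has a denoiser with $\bar e\le m$ and for which no code achieves rate $R$. This holds even when both terminals know the law and have unlimited computation.*

*Proof:* 1) Partition $[s_0,P]$ into finitely many cells. On a cell with right endpoint $s'$ and $\nu(s')<\infty$, apply Lemma 3 with a level $t\ge s'$ that nearly attains the infimum $\nu(s')$. On the other cells use $\psi=0$. The function $1/(s+\nu(s))$ is bounded and monotone. So the resulting lower bound on (2) is arbitrarily close to $\mathcal C(m)$ when $s_0$ is small and the partition is fine. Apply Theorem 1.

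2) We use superposition codebooks as interference, as suggested by their extremal mmse behavior [24]. Since $\nu$ is nondecreasing, we can choose $0=t_0<\dots<t_{r+1}=P$ and finite numbers $0<\nu_0<\dots<\nu_r$ with $\nu_j<\nu(t_j+)$ and
$$\sum_{j=0}^r\frac12\log\frac{t_{j+1}+\nu_j}{t_j+\nu_j}<R. \tag{8}$$
Fix finite $\nu_j'\in(\nu_j,\nu(t_j+)]$. For $1\le j\le r$, draw a codebook with i.i.d. $\mathcal N(0,\nu_j-\nu_{j-1})$ entries and rate $R_j$ slightly below $\frac12\log\frac{t_j+\nu_j}{t_j+\nu_{j-1}}$. Let $\mathbf z$ be the sum of one uniformly chosen word from each codebook and $\mathcal N(0,\nu_0\mathbf I)$ noise.

Averaged over the codebooks, the lower layers are white Gaussian noise. By Shannon's random coding theorem, for $j<r$ the words $r,r-1,\dots,j+1$ can be decoded successively from $\mathbf z+\sqrt{t_{j+1}}\,\mathbf g$ with probability tending to one. After subtracting them, the linear estimate of the added noise has normalized squared error converging in probability to $t_{j+1}\nu_j/(t_{j+1}+\nu_j)$. Projecting the estimate onto the ball of radius $2\sqrt{Mt_{j+1}}$ makes this error uniformly integrable, so it converges in $L^1$. Likewise $\|\mathbf z\|^2/M\to\nu_r$ in $L^1$, and all $r$ words can be decoded from $\mathbf z$ itself.

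For large $M$ we can therefore fix codebooks such that:

- the denoising error at level $t_{j+1}$ is at most $t_{j+1}\nu_j'/(t_{j+1}+\nu_j')$ for each $j<r$;
- $\mathbb E\|\mathbf z\|^2/M=\nu_r+o(1)\le\nu_r'$;
- the $r$ indices can be decoded from $\mathbf z$ with error probability $o(1)$.

For $s\in(t_j,t_{j+1}]$ with $j<r$, Lemma 3 gives error at most $s\nu_j'/(s+\nu_j')$. For $s>t_r$, linear shrinkage gives the same bound with $j=r$. In both cases $\nu_j'\le\nu(s)$, so the error is at most $m(s)$.

By Fano's inequality, $h(\mathbf z)/M\ge\frac12\log(2\pi e\nu_0)+\sum_jR_j-o(1)$. The capacity per dimension is therefore at most
$$\frac12\log\frac{P+\nu_r}{\nu_0}-\sum_{j=1}^rR_j+o(1).$$
As the $R_j$ approach their limits, this tends to the left side of (8). ■

For $m(s)=s\nu/(s+\nu)$, Theorem 3 gives Shannon's formula $\frac12\log(1+P/\nu)$. In general, structure replaces the noise power by the scale-dependent quantity $\nu(s)$.

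### C. Sparse Interference with Unknown Support

We return to the interference model of [1]:
$$\mathbf z_b=\Phi_I\mathbf x_{I,b}+\mathbf n_b,\qquad\|\mathbf x_{I,b}\|_0\le K_I,\qquad\mathbf n_b\sim\mathcal N(0,\mathbf I).$$
The receiver knows $\Phi_I\in\mathbb R^{M\times N_I}$ and $K_I$. Supports and amplitudes are arbitrary and may change in every block. If the supports were known, projecting them out as in [3] would give Gaussian-input mutual information $\frac{M-K_I}2\log(1+P)$ per block.

**Theorem 4** (Cost of an Unknown Support). *Let $3\le3K_I\le M\le N_I$ and $1\le P\le e^{N_I}$. Assume the RIP condition $0.9\|\mathbf p\|^2\le\|\Phi_I\mathbf p\|^2\le1.1\|\mathbf p\|^2$ for all $3K_I$-sparse $\mathbf p$.*

1. *For every $\epsilon\in(0,1)$, AO-D conveys at least*
$$\frac{M-K_I}2\log(1+P)-CK_I\log N_I$$
*nats per block with error probability at most $\epsilon$, for every such interference sequence. On input $\mathbf u$, its denoiser uses $O(\log(N_I+\|\mathbf u\|))$ thresholding steps and one least-squares fit. The number of calls and all other work are polynomial in $N_I$ and $1/\epsilon$.*

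2. *No rate above $\frac{M-K_I}2\log(1+P)+K_I$ nats per block is achievable uniformly over these sequences. If $P\ge16K_I^2M$, the same is true of*
$$\frac{M-K_I}2\log(1+P)+2K_I-\frac12\log\binom{N_I}{K_I}.$$

*Proof:* Write $\Phi,K,N$ for $\Phi_I,K_I,N_I$. Let $\Pi_{\mathcal T}$ be the projection onto the span of the columns indexed by $\mathcal T$.

1) *The denoiser.* We use iterative hard thresholding [25], with an analysis that separates large and small coefficients as in [26]. Put $\sigma^2=1+s$ and $\lambda=\sigma\sqrt{12\log N}$. The input is $\mathbf u=\boldsymbol\mu+\sigma\mathbf g$, where $\boldsymbol\mu=\Phi\mathbf x_I$ and $\sigma\mathbf g=\mathbf n+\mathbf w$.

Let $\mathcal H$ keep the $K$ entries of largest modulus and then discard those of modulus at most $2\lambda$. Starting from $\mathbf p^{(0)}=0$, iterate
$$\mathbf p^{(i+1)}=\mathcal H\big(\mathbf p^{(i)}+\Phi^T(\mathbf u-\Phi\mathbf p^{(i)})\big)$$
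until $2(0.3)^i(\|\mathbf u\|+5\sigma\sqrt N)\le\sigma/\sqrt N$. Let $\hat{\mathcal T}$ be the final support. Let $\hat{\boldsymbol\mu}$ be the projection of $\Pi_{\hat{\mathcal T}}\mathbf u$ onto the ball of radius $5\sigma\sqrt N$ about $\mathbf u$. Use $\psi=s\sigma^{-2}(\mathbf u-\hat{\boldsymbol\mu})$.

*Its risk.* Let $\mathcal T=\{j:|x_I(j)|>5\lambda\}$ and $\omega=\|(\mathbf x_I)_{\mathcal T^c}\|$. We claim that
$$\mathbb E\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|^2\le K\sigma^2+C\omega^2+C\sigma^2/N. \tag{9}$$
Define $\bar{\mathbf p}$, supported on $\mathcal T$, by $\Phi\bar{\mathbf p}=\Phi(\mathbf x_I)_{\mathcal T}+\sigma\Pi_{\mathcal T}\mathbf g$. Put $\mathbf q=\sigma\Phi^T(\mathbf I-\Pi_{\mathcal T})\mathbf g$, which vanishes on $\mathcal T$.

The entries of $\bar{\mathbf p}-\mathbf x_I$ on $\mathcal T$ and of $\mathbf q$ off $\mathcal T$ are centered Gaussians of variance at most $\sigma^2/0.9$. With probability at least $1-3N^{-4}$, all of them have modulus at most $\lambda$ and $\|\mathbf g\|\le5\sqrt N$. Work on this event. Then $|\bar p(j)|>4\lambda$ on $\mathcal T$, and
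$$\|\bar{\mathbf p}\|\le1.2\|\mathbf x_I\|\le2(\|\mathbf u\|+5\sigma\sqrt N).$$

The argument of $\mathcal H$ is $\mathbf r=\bar{\mathbf p}+\mathbf q+\mathbf f$, where
$$\mathbf f=(\mathbf I-\Phi^T\Phi)(\mathbf p^{(i)}-\bar{\mathbf p})+\Phi^T\Phi(\mathbf x_I)_{\mathcal T^c}.$$
Let $\mathcal A$ be the set of retained entries. We bound the entries of $\mathbf p^{(i+1)}-\bar{\mathbf p}$ in four cases.

- For $j\in\mathcal A\cap\mathcal T$, the entry is $f(j)$.
- For $j\in\mathcal A\setminus\mathcal T$, we have $|r(j)|>2\lambda\ge2|q(j)|$, so $|r(j)|\le2|f(j)|$.
- For $j\in\mathcal T\setminus\mathcal A$ with $|r(j)|\le2\lambda$, we have $|\bar p(j)|\le2|f(j)|$.
- For the remaining $j\in\mathcal T\setminus\mathcal A$, we have $|\mathcal A|=K\ge|\mathcal T|$. Match each such $j$ to a distinct $j'\in\mathcal A\setminus\mathcal T$. Then $|\bar p(j)|\le|f(j)|+2|f(j')|$, so $\bar p(j)^2\le5f(j)^2+5f(j')^2$.

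Summing the squares and applying RIP gives
$$\|\mathbf p^{(i+1)}-\bar{\mathbf p}\|\le3\|\mathbf f_{\mathcal A\cup\mathcal T}\|\le0.3\|\mathbf p^{(i)}-\bar{\mathbf p}\|+3.3\,\omega .$$
The distance $d$ from the final iterate to $\bar{\mathbf p}$ is therefore at most $5\omega+\sigma/\sqrt N$.

We have $4\lambda^2|\hat{\mathcal T}\setminus\mathcal T|\le d^2$ and $\|(\mathbf x_I)_{\mathcal T\setminus\hat{\mathcal T}}\|\le\frac54d$. RIP now yields
$$\|(\mathbf I-\Pi_{\hat{\mathcal T}})\boldsymbol\mu\|^2\le1.1\big(\omega^2+\tfrac{25}{16}d^2\big),$$
$$\sigma^2\|\Pi_{\hat{\mathcal T}}\mathbf g\|^2\le\sigma^2\|\Pi_{\mathcal T}\mathbf g\|^2+\frac{\|\mathbf q_{\hat{\mathcal T}\setminus\mathcal T}\|^2}{0.9}\le\sigma^2\|\Pi_{\mathcal T}\mathbf g\|^2+d^2 .$$
The two left sides add up to $\|\Pi_{\hat{\mathcal T}}\mathbf u-\boldsymbol\mu\|^2$. The final projection does not increase this error, because the ball contains $\boldsymbol\mu$. Also $\mathbb E\|\Pi_{\mathcal T}\mathbf g\|^2\le K$.

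Off the event, $\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|\le\sigma(5\sqrt N+\|\mathbf g\|)$. By Cauchy–Schwarz this contributes at most $C\sigma^2/N$, which proves (9).

*The rate.* The vector $s\sigma^{-1}\mathbf g-\mathbf w$ is independent of $\mathbf u$ and has variance $s/\sigma^2$ per coordinate. So for each block,
$$\frac Ms\Big(1-\frac{e_b(s)}s\Big)=\frac M{\sigma^2}-\frac{\mathbb E\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|^2}{\sigma^4}.$$
A nonzero entry $x$ of $\mathbf x_I$ contributes to $\omega^2$ only when $\sigma^2\ge x^2/(300\log N)$. Its contribution to $\int\omega^2\sigma^{-4}\,d(\sigma^2)$ is thus at most $300\log N$, whatever its size. With $s_0=1/M$, (9) gives
$$M\mathcal R\ge\frac{M-K}2\log\frac{1+P}{1+1/M}-CK\log N-\frac CN\log(1+P).$$
Use $P\le e^N$ and apply Theorem 1 with accuracy $\min(\epsilon,1/M)$.

2) In each block choose a uniform support $\mathcal S$ of size $K$ and i.i.d. $\mathcal N(0,P)$ amplitudes. A code that is reliable for all sequences is reliable for this i.i.d. law. By RIP,
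$$\mathbb E\|\mathbf z\|^2\le M+1.1KP,\qquad h(\mathbf z\mid\mathcal S)\ge\frac M2\log(2\pi e)+\frac K2\log(1+0.9P).$$
The capacity per block is therefore at most
$$\frac M2\log\Big(1+P+\frac{1.1KP}M\Big)-\frac K2\log(1+0.9P)-I(\mathcal S;\mathbf z)\le\frac{M-K}2\log(1+P)+K-I(\mathcal S;\mathbf z).$$
This proves the first bound.

As in [1], the $K$-sparse MLE computed from $\mathbf z$ has residual at most $\|\mathbf n\|$, so it lies within $2\|\mathbf n\|/\sqrt{0.9}$ of $\mathbf x_I$. It finds $\mathcal S$ unless some amplitude has modulus at most this distance. That has probability at most $2K\sqrt{M/P}$, which is at most $1/2$ when $P\ge16K^2M$. Fano's inequality then gives $I(\mathcal S;\mathbf z)\ge\frac12\log\binom NK-\log2$. ■

*Remark 3.* The loss in part 1 does not grow with the interference power, nor with the SNR in the stated range. By part 2, its order is optimal for large $N_I$ when $P\ge16K_I^2M$ and $K_I\le N_I^{1-a}$ for a fixed $a>0$.

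## VI. CONCLUSION

With a suitable code, alternating between an interference denoiser and a conventional decoder achieves the rate (2) for every denoiser and every seed-independent interference sequence. The Bayes denoiser gives the Gaussian-input mutual information, and a bound on the denoising error gives the exact worst-case capacity $\mathcal C(m)$. For sparse interference under the conditions of Theorem 4, an unknown support costs only $O(K_I\log N_I)$ nats per block in polynomial time. The scheme uses shared randomness, and its polynomial bounds are too large for direct use. Whether short codes and fast transforms give similar guarantees remains open.

## REFERENCES

[1] A. Liu, V. Lau, and X. Kong, "A sparse MLE approach for joint interference mitigation and data recovery."

[2] A. Lapidoth, "Nearest neighbor decoding for additive non-Gaussian noise channels," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

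[3] M. Davenport, P. Boufounos, and R. Baraniuk, "Compressive domain interference cancellation," *Proc. SPARS*, 2009.

[4] H. Imai and S. Hirakawa, "A new multilevel coding method using error-correcting codes," *IEEE Trans. Inf. Theory*, vol. 23, 1977.

[5] J. Soriaga, H. Pfister, and P. Siegel, "Determining and approaching achievable rates of binary intersymbol interference channels using multistage decoding," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[6] S. Gupta, A. Jalal, A. Parulekar, E. Price, and Z. Xun, "Diffusion posterior sampling is computationally intractable," *Proc. ICML*, 2024.

[7] J. Barbier, M. Dia, and N. Macris, "Universal sparse superposition codes with spatial coupling and GAMP decoding," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[8] C. Rush, K. Hsieh, and R. Venkataramanan, "Capacity-achieving spatially coupled sparse superposition codes with AMP decoding," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

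[9] L. Liu, C. Liang, J. Ma, and L. Ping, "Capacity optimality of AMP in coded systems," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[10] Y. Lomnitz and M. Feder, "Communication over individual channels," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[11] T. Jayashankar, G. Lee, A. Lancho, A. Weiss, Y. Polyanskiy, and G. Wornell, "Score-based source separation with applications to digital communication signals," *Proc. NeurIPS*, 2023.

[12] X. Qin, S. Hu, J. Qian, and H. Wang, "Denoising multiuser interference enabled iterative AI receiver," arXiv:2611.00910, 2026.

[13] B. Rimoldi and R. Urbanke, "A rate-splitting approach to the Gaussian multiple-access channel," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[14] G. Foschini, "Layered space-time architecture for wireless communication in a fading environment when using multi-element antennas," *Bell Labs Tech. J.*, vol. 1, 1996.

[15] S. H. Hassani and R. Urbanke, "Universal polar codes," *Proc. ISIT*, 2014.

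[16] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[17] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[18] X. Kong, R. Brekelmans, and G. Ver Steeg, "Information-theoretic diffusion," *Proc. ICLR*, 2023.

[19] L. Theis, T. Salimans, M. Hoffman, and F. Mentzer, "Lossy compression with Gaussian diffusion," arXiv:2206.08889, 2022.

[20] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[21] M. Mondelli, S. H. Hassani, and R. Urbanke, "Unified scaling of polar codes: Error exponent, scaling exponent, moderate deviations, and error floors," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

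[22] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[23] R. Zamir and U. Erez, "A Gaussian input is not too bad," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[24] R. Bustin and S. Shamai, "MMSE of 'bad' codes," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[25] T. Blumensath and M. Davies, "Iterative hard thresholding for compressed sensing," *Appl. Comput. Harmon. Anal.*, vol. 27, 2009.

[26] T. Zhang, "Analysis of multi-stage convex relaxation for sparse regularization," *J. Mach. Learn. Res.*, vol. 11, 2010.
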